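\documentclass{article}
\usepackage{mathptmx}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\He}{\mathrm{He}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\begin{document}
\sloppy

\title{\itshape Identification of the Parent Distribution from the Exact Distribution of the Sample Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every probability distribution on the line is shown to be determined, up to translation and reflection, by the distributions of its sample variance for any infinite set of sample sizes. Neither moments nor a density are assumed. The proof follows the maxima of a solution of the heat equation and uses Schur's theorem on Hermite polynomials. Any two sample sizes suffice for every parent which is determined by its moments, in particular for all gamma distributions. With slightly heavier than exponential tails no finite set of sample sizes suffices in general. Furthermore, for every single sample size and all sufficiently small orders $\alpha$, a continuum of non--gamma densities is constructed whose sample variance has exactly the same distribution as for the gamma parent of order $\alpha$.
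\end{abstract}

\section{Introduction}
\label{intro}
Exact distributions of the sample variance were derived by Royen (2007a, b) for gamma and uniform parents and by Royen (2008) for bounded continuous parents. Closed forms for three observations are studied by Osan, Chu and Yu (2026). The present paper is concerned with the inverse question: how much of the parent is retained in such a distribution?

Earlier work on this question seems to be concentrated on the normal law. Kagan, Linnik and Rao (1973, p.~466) asked whether a chi--square distributed sample variance implies normality. Ruben (1974) proved this for symmetric parents, and Golikova and Kruglov (2015) for infinitely divisible ones. Ruben (1975) and Bondesson (1977) showed that no side condition is needed if the chi--square law holds for two sample sizes. See Ejsmont and Lehner (2017) for this history and a free analogue. The classical reconstruction theorems for general parents use the joint distribution of the residuals, together with a condition on the zeros of the characteristic function (cf.), see chapter~13 in Kagan, Linnik and Rao (1973). The sample variance retains only the length of the residual vector.

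Let $X_1,\ldots,X_n$, $n\ge 2$, be independent with distribution $\mu$, mean $\bar X$ and sample variance $S_n^2=(n-1)^{-1}\sum (X_i-\bar X)^2$. The distribution of $S_n^2$ is denoted by $V_n(\mu)$. It is unchanged if $X$ is replaced by $c+X$ or $c-X$, and parents related in this way are called \emph{congruent}. We have $nS_n^2=R(X_1,\ldots,X_n)^2$ with the seminorm $R$ given by
\begin{equation}
\label{eq:R}
R(x)^2=\sum_{i=1}^n x_i^2-\frac{2}{n-1}\sum_{i<j}x_ix_j .
\end{equation}
The function
\begin{equation}
\label{eq:u}
u(t,x)=(2\pi t)^{-1/2}\,\cE\exp\left(-(x-X_1)^2/(2t)\right),\quad t>0,
\end{equation}
solves the heat equation $u_t=\frac12u_{xx}$, and $\sum(x-X_i)^2=(n-1)S_n^2+n(x-\bar X)^2$ implies
\begin{equation}
\label{eq:heat}
\cE\exp\left(-\frac{(n-1)S_n^2}{2t}\right)=\sqrt n\,(2\pi t)^{(n-1)/2}\int_{-\infty}^{\infty}u(t,x)^n\,dx .
\end{equation}
A Gaussian integral of this kind was used by Royen (2007b) for the direct problem. It shows that knowing $V_n(\mu)$ is the same as knowing the $L^n$--norm of $u(t,\cdot)$ at all times.

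The main result is theorem~\ref{th:inf}: the laws $V_n(\mu)$, with $n$ in any infinite set, determine an arbitrary $\mu$ up to congruence. By theorem~\ref{th:fin} the word ``infinite'' cannot be dropped. For parents determined by their moments, however, any two sample sizes are enough. This is theorem~\ref{th:two}, which contains the theorem of Ruben and Bondesson. Theorem~\ref{th:gamma} shows that two cannot be replaced by one, even for gamma parents. Sections \ref{sec:2}, \ref{sec:3} and \ref{sec:4} can be read independently, and the proofs are collected in the appendix.

The symbol $\He_j$ stands for the monic Hermite polynomial of degree $j$ with weight $e^{-z^2/2}$, and $g_\alpha(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha)$, $x>0$. Densities are identified with the measures they define.

\section{The determination of the parent by two sample sizes}
\label{sec:2}
Suppose that $\mu$ has cumulants $\kappa_j$ of all orders. Let $(Z_1,\ldots,Z_n)$ be a centered normal vector, independent of the sample, with unit variances and all correlations equal to $-1/(n-1)$. Put $p_j=\sum_i Z_i^j$, so that $p_1=0$. Given the sample, $\sum Z_iX_i$ is normal with variance $nS_n^2$ by (\ref{eq:R}). Given the $Z_i$, it has the cumulants $\kappa_jp_j$. Thus, as formal power series,
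\begin{equation}
\label{eq:gen}
\sum_{k=0}^\infty \frac{\cE(nS_n^2)^k}{2^kk!}\,r^{2k}=\cE\exp\Bigl(\sum_{j\ge2}\kappa_j\,p_j\,\frac{r^j}{j!}\Bigr).
\end{equation}
Each moment of $S_n^2$ has to account for one new even and one new odd cumulant. They can be separated because their weights depend differently on $n$.

For odd $a$ we have $z^a=\sum h_{aj}\He_j(z)$ with $h_{aj}>0$ for $j=1,3,\ldots,a$. From $\cE(\He_i(Z_1)\He_j(Z_2))=\delta_{ij}\,j!\,(1-n)^{-j}$ it follows for odd $b\ge a\ge3$ that
\begin{equation}
\label{eq:rho}
\varrho_n(a,b):=\frac{\cE(p_ap_b)}{\cE p_{a+b}}
=1-\frac{\sum_j j!\,h_{aj}h_{bj}\,(n-1)^{1-j}}{\sum_j j!\,h_{aj}h_{bj}},\qquad j=1,3,\ldots,a .
\end{equation}
Since the term $j=3$ is present, $\varrho_n(a,b)$ is strictly increasing in $n$.

\begin{theorem}
\label{th:two}
Let $\mu$ have moments of all orders and be determined by them, and let $\nu$ be any distribution on $\bR$. If $V_n(\nu)=V_n(\mu)$ for two different $n\ge2$, then $\nu$ is congruent to $\mu$.
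\end{theorem}

In particular, the distribution functions in theorem~4.1 of Royen (2007a), taken for any two values of $n$, characterize the gamma parent of order $\alpha$ up to congruence among all distributions.

\section{The determination of an arbitrary parent}
\label{sec:3}
Without moments (\ref{eq:gen}) is not available, and $S_n^2$ may tend to infinity with $n$. Formula (\ref{eq:heat}) remains valid.

\begin{theorem}
\label{th:inf}
Let $\mu$ and $\nu$ be arbitrary probability distributions on $\bR$. If $V_n(\mu)=V_n(\nu)$ for infinitely many $n$, then $\mu$ and $\nu$ are congruent.
\end{theorem}

The method is as follows. Along any infinite sequence of sample sizes, (\ref{eq:heat}) determines $M(t)=\max_x u(t,x)$ and the length of the set $\{x:u(t,x)>\lambda\}$ for $\lambda$ near $M(t)$. If the maximum is attained on non--degenerate curves $x_1(t),\ldots,x_k(t)$, then for $\lambda=M+M'\sigma^2$ this length is
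\begin{equation}
\label{eq:width}
2k\sigma+2\Bigl(\frac19\sum_{i=1}^k x_i'(t)^2-\frac{kM''(t)}{12M'(t)}\Bigr)\sigma^3+O(\sigma^5).
\end{equation}
For $k=1$ this gives the path of the maximum up to congruence, and the path together with $M$ determines $u$.

The difficulty is that several maxima may have the same height throughout an interval of time. Then only sums over the curves are observed. In this case the curves are continued analytically until one of them collides with other critical points, which has to happen in finite time. At the collision $u$ is modelled on a Hermite polynomial, and the sums can be separated far enough to match one curve of $\mu$ with one curve of $\nu$. The height of that single curve then determines $u$, because Hermite polynomials of different degrees have no common non--zero root.

\begin{theorem}
\label{th:fin}
For every $N$ there is a continuum of pairwise non--congruent densities, all with $\cE\exp(|X|/\log^2(e+|X|))<\infty$, which have the same $V_n$ for all $n\le N$.
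\end{theorem}

\paragraph{Remarks:}
Theorem~\ref{th:fin} rests on a device with gaps in the support of the cf., which is well known for triple correlations, see e.g.\ Jaming and Kolountzakis (2003). It is included to show that theorem~\ref{th:inf} cannot be improved to finite sets of sample sizes. It also delimits theorem~\ref{th:two}, which applies as soon as $\cE\exp(\epsilon|X|)<\infty$ for some $\epsilon>0$.

By (\ref{eq:heat}), theorem~\ref{th:inf} has the following analytic consequence. A probability measure on $\bR$ is determined up to congruence by the decreasing rearrangements of the functions $u(t,\cdot)$, $t>0$.

\section{The gamma parent and a single sample size}
\label{sec:4}
The law $V_2(\mu)$ depends only on the modulus of the cf. Hence a difference of independent gamma variables, with orders adding up to $\alpha$, has the same $V_2$ as $g_\alpha$. For $n\ge3$ the phase of the cf.\ enters, and this example fails by theorem~\ref{th:two}. Nevertheless the following holds.

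\begin{theorem}
\label{th:gamma}
For every $n\ge3$ there is an $\alpha_n>0$ with the following property. Let $0<\alpha<\alpha_n$, and let $f_0$ be any $C^\infty$ probability density on $\bR$ with support $[-2,-1]$. Then for all sufficiently small $\epsilon>0$ there is a function $h_\epsilon$ on $(0,\infty)$ with $|h_\epsilon|\le g_\alpha/2$ such that
\begin{equation}
\label{eq:f}
f_\epsilon=g_\alpha+\epsilon f_0+h_\epsilon
\end{equation}
is a probability density and $V_n(f_\epsilon)=V_n(g_\alpha)$. The $f_\epsilon$ are pairwise non--congruent, and none is congruent to a gamma density.
\end{theorem}

The construction starts from the independence of the sum and the proportions in a gamma sample (Lukacs 1955), on which Royen's formulas are based as well. Applied to $X_2,\ldots,X_n$ it gives
\begin{equation}
\label{eq:laha}
R(x,X_2,\ldots,X_n)^2=\Bigl(x-\frac{Y}{n-1}\Bigr)^2+\rho^2Y^2,\qquad Y=X_2+\ldots+X_n ,
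\end{equation}
where $Y$ has the density $g_{(n-1)\alpha}$, $\rho$ is independent of $Y$, and $(n-1)^{-2}+\rho^2\le1$. Without the term $\rho^2Y^2$ the linearized equation for $h_\epsilon$ is a one--sided convolution equation, which is solved by a fractional derivative. The omitted term turns out to be a perturbation of order $\alpha$, in a norm which is strong enough to keep $f_\epsilon$ non--negative.

\paragraph{Remarks:}
By theorem~\ref{th:two} we have $V_m(f_\epsilon)\ne V_m(g_\alpha)$ for every $m\ne n$. So these parents imitate the gamma distribution at exactly one prescribed sample size. The proof gives no useful value of $\alpha_n$. It does not decide the case of a single $n\ge3$ for the exponential or the normal parent.

\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\paragraph{\it Proof of theorem~\ref{th:two}.}
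Since $(X_1-X_2)^2\le 2(n-1)S_n^2$, also $\nu$ has all moments. Let $\Delta$ denote the difference of a quantity for $\mu$ and $\nu$. Let $a\ge3$ be the least odd index at which one of the two parents has a non--zero cumulant, with $a=\infty$ if there is none.

For $2k<2a$ the coefficient of $r^{2k}$ in (\ref{eq:gen}) is $\kappa_{2k}\,\cE p_{2k}/(2k)!$ plus a polynomial in lower even cumulants. By induction $\Delta\kappa_{2k}=0$ for these $k$.

Now let $a<\infty$ and let $b\ge a$ be odd. Suppose that the even cumulants of order $<a+b$ and the odd ones of orders $3,\ldots,b-2$ agree. A monomial in the coefficient of $r^{a+b}$ contains an even number of odd cumulants. Hence only $\kappa_{a+b}$ and $\kappa_a\kappa_b$ can differ, and
\[
\Delta\kappa_{a+b}+c\,\varrho_n(a,b)\,\Delta(\kappa_a\kappa_b)=0 ,
\]
where $c=\binom{a+b}{a}$ for $b>a$ and $c=\frac12\binom{2a}{a}$ for $b=a$. This holds for two values of $n$, so (\ref{eq:rho}) gives $\Delta\kappa_{a+b}=\Delta(\kappa_a\kappa_b)=0$. For $b=a$ we obtain, after reflecting $\nu$ if necessary, a common value $\kappa_a\neq0$. For $b>a$ we then obtain $\Delta\kappa_b=0$. After a translation all cumulants agree, and therefore $\nu=\mu$. \hfill$\Box$\\

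The function $u$ in (\ref{eq:u}) is positive and real analytic. It is bounded by $(2\pi t)^{-1/2}$ and tends to $0$ for $|x|\to\infty$, locally uniformly in $t>0$. A point with $u_x=0$ is called critical, and degenerate if also $u_{xx}=0$. The next lemma is the classical local description going back to Sturm, cf.\ Angenent (1988).

\begin{lemma}
\label{lem:local}
Let $(t_0,x_0)$ be critical, $c_j=\partial_x^ju(t_0,x_0)/j!$, and let $m\ge2$ be the least positive index with $c_m\ne0$. Then
\begin{equation}
\label{eq:F}
F(s,z):=s^{-m}\bigl(u(t_0-s^2,x_0+sz)-c_0\bigr)=\sum_{j\ge m}c_js^{j-m}\He_j(z).
\end{equation}
For small complex $s\ne0$ the zeros of $u_x(t_0-s^2,\cdot)$ near $x_0$ are simple. They are given by $x_0+sz_\zeta(s)$, where $z_\zeta$ is analytic and $\zeta=z_\zeta(0)$ runs through the zeros of $\He_{m-1}$. Such a branch is analytic in $t$ at $t_0$ if and only if $\zeta=0$. Along it $u=c_0+c_m\He_m(\zeta)s^m+O(s^{m+1})$ with $\He_m(\zeta)\neq0$.
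\end{lemma}

\paragraph{\it Proof.}
The expansion is the Taylor series of $u$, since $\exp(-\frac12s^2\partial_x^2)x^j=s^j\He_j(x/s)$. The polynomial $F_z(0,z)=mc_m\He_{m-1}(z)$ has $m-1$ simple real zeros, none shared with $\He_m$. The implicit function theorem provides $m-1$ distinct branches, and by Rouch\'e's theorem there are no further zeros near $x_0$. From $F(-s,-z)=(-1)^mF(s,z)$ it follows that $sz_0(s)$ is even in $s$, hence analytic in $t$. For $\zeta\neq0$ the branch behaves like $x_0+\zeta\sqrt{t_0-t}$. \hfill$\Box$\\

For $m\ge3$ and a zero $\zeta$ of $\He_{m-1}$ let $\ell_\zeta(\lambda)$, $\lambda<1$, be the length of the component of $\{z:\He_m(z)/\He_m(\zeta)>\lambda\}$ which contains $\zeta$.

\begin{lemma}
\label{lem:hermite}
Let $\zeta_1,\ldots,\zeta_k,\eta_1,\ldots,\eta_k$ be zeros of $\He_{m-1}$, not necessarily distinct. If $\sum_i\ell_{\zeta_i}(\lambda)=\sum_i\ell_{\eta_i}(\lambda)$ for all $\lambda<1$ near $1$, then $\max|\zeta_i|=\max|\eta_i|$.
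\end{lemma}

\paragraph{\it Proof.}
Write $H=\He_m$ and let $z_1<\ldots<z_{m-1}$ be the zeros of $H'=m\He_{m-1}$. Let $\theta(z_j)$ be the least value of $|H(z_{j\pm1})/H(z_j)|$ over the existing neighbours of $z_j$. The critical values of $H$ alternate in sign. Hence $\ell_\zeta$ is analytic on $(-\theta(\zeta),1)$, its derivative is negative there, and this derivative tends to $-\infty$ at $-\theta(\zeta)$. Analytic continuation of the assumed identity gives $\min\theta(\zeta_i)=\min\theta(\eta_i)$. It remains to show that $\theta(\zeta)$ is a strictly decreasing function of $|\zeta|$.

With Pr\"ufer's substitution $\sqrt m\,H=P\cos\phi$, $H'=-P\sin\phi$, the equation $H''-zH'+mH=0$ becomes
\[
(\log P)'=z\sin^2\phi,\qquad \phi'=\sqrt m+z\sin\phi\cos\phi .
\]
The $z_j$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off--diagonal entries $\sqrt1,\ldots,\sqrt{m-2}$, so $|z_j|<2\sqrt m$. Thus $\phi'>0$ on $[z_1,z_{m-1}]$, and $\phi$ passes from one multiple of $\pi$ to the next on $[z_j,z_{j+1}]$. With $L_j=\log|H(z_j)|$ it follows that
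\[
L_{j+1}-L_j=\int_0^\pi\frac{z\sin^2\phi}{\sqrt m+z\sin\phi\cos\phi}\,d\phi,\qquad z=z(\phi)\in[z_j,z_{j+1}].
\]
For $0<\phi<\pi$ the integrand is strictly increasing in $z$. Therefore the symmetric sequence $(L_j)$ is strictly convex. For $z_j\ge0$ we get $\log\theta(\pm z_j)=L_{j-1}-L_j$, which is strictly decreasing in $j$. \hfill$\Box$\\

We also need the following theorem of Schur (1929, 1931). If $\He_{2r}(z)=A_r(z^2)$ and $\He_{2r+1}(z)=zB_r(z^2)$, then all $A_r,B_r$, $r\ge1$, are irreducible over the rationals. These polynomials are monic and pairwise different. Consequently
\begin{equation}
\label{eq:schur}
\He_{m-1}(\zeta)=0,\ \ \zeta\ne0\quad\Longrightarrow\quad \He_j(\zeta)\ne0\ \ \mbox{for all } j\ge m .
\end{equation}

\paragraph{\it Proof of theorem~\ref{th:inf}.}
Let $u,v$ be the functions (\ref{eq:u}) for $\mu,\nu$. By (\ref{eq:heat}) we have $\int u^ndx=\int v^ndx$ for all $t$ and infinitely many $n$. Taking $n^{\rm th}$ roots shows that $u(t,\cdot)$ and $v(t,\cdot)$ have the same maximum.

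\emph{Step 1: the level sets near the maximum.}
By lemma~\ref{lem:local} degenerate critical points are isolated. Choose a time at which neither $u$ nor $v$ has one. The finitely many maximum points at this time lie on analytic critical curves, which contain all maximum points for nearby times. The heights of these curves are analytic, so their ordering is constant on a short interval $J$ to the right. On $J$ the maximum points of $u$ and of $v$ are therefore given by non--degenerate analytic curves $x_1<\ldots<x_k$ and $y_1<\ldots<y_l$. Their common height $M(t)$ satisfies $M'=\frac12u_{xx}(t,x_i)=\frac12v_{xx}(t,y_i)<0$.

Define $\xi_i(t,\sigma)=x_i(t)+\sigma+\sum_{j\ge2}a_{ij}(t)\sigma^j$ by
\begin{equation}
\label{eq:xi}
u(t,\xi_i(t,\sigma))=M(t)+M'(t)\sigma^2 ,
\end{equation}
and $\tilde\xi_i$ in the same way from $v$ and $y_i$. The $a_{ij}$ are polynomials in the quotients $\partial_x^pu(t,x_i(t))/M'(t)$. For small $\sigma>0$ and $\lambda=M+M'\sigma^2$ the set $\{u(t,\cdot)>\lambda\}$ has the length $\sum_i(\xi_i(t,\sigma)-\xi_i(t,-\sigma))$.

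Fix $t\in J$ and let $d(\lambda)$ be the difference of the lengths of $\{u>\lambda\}$ and $\{v>\lambda\}$. Then $|d(\lambda)|\le1/\lambda$, and $\int_0^M\lambda^{n-1}d(\lambda)\,d\lambda=0$ for infinitely many $n$. Near $M$ the function $d$ is a convergent power series in $\sigma$. If this series were not zero, $d$ would have a strict constant sign on some $(M-2\delta,M)$. This interval would contribute at least a constant times $(M-\delta)^n$ in modulus, and the rest only $O((M-2\delta)^n)$, a contradiction. Hence, as power series in $\sigma$,
\begin{equation}
\label{eq:sum}
\sum_{i=1}^k\bigl(\xi_i(t,\sigma)-\xi_i(t,-\sigma)\bigr)=\sum_{i=1}^l\bigl(\tilde\xi_i(t,\sigma)-\tilde\xi_i(t,-\sigma)\bigr).
\end{equation}
The linear terms give $k=l$.

\emph{Step 2: the case $k=1$.}
Write $u(t,x_i+\xi)=M+M'(\xi^2+p\xi^3+q\xi^4+\ldots)$. Differentiating $u_x=0$ and $u_{xx}=2M'$ along the curve gives
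\[
p=-\frac23x_i',\qquad q=\frac{M''}{6M'}+\frac13x_i'^{\,2},\qquad
a_{i3}=\frac58p^2-\frac12q=\frac19x_i'^{\,2}-\frac{M''}{12M'},
\]
which is (\ref{eq:width}). For $k=1$ it follows from (\ref{eq:sum}) and analyticity that $x_1'=\pm y_1'$ on $J$ with a fixed sign. Replacing $\nu$ by a congruent law, we may assume $x_1=y_1$.

Then $w=u-v$ and $w_x$ vanish on this curve. If $\partial_x^jw$ and $\partial_x^{j+1}w$ vanish on it, differentiation of the first along the curve gives $\partial_x^{j+2}w=0$. So $u(t,\cdot)=v(t,\cdot)$, and $\mu=\nu$ by Fourier transformation.

\emph{Step 3: for $k\ge2$ a collision occurs.}
Fix $t_1\in J$. Let $[t_1,t^*)$ be the largest interval to which all $2k$ curves extend as real analytic functions. The extended curves need not consist of maxima. However, they remain critical and keep a common height, again called $M(t)$. The identities between the coefficients in (\ref{eq:sum}) are meromorphic in $t$, so they persist wherever $M'\ne0$.

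By lemma~\ref{lem:local} at most one analytic critical curve passes through a given point. Hence $x_1<x_2$ on $[t_1,t^*)$. Consider
\[
b(t)=\min_{0\le\vartheta\le1}u\bigl(t,(1-\vartheta)x_1(t)+\vartheta x_2(t)\bigr).
\]
At each minimizing point $u_x=0$ and $u_{xx}\ge0$. This is true at the end points as well, because they are critical. The right derivative of $b$ is thus the least value of $\frac12u_{xx}$ over the minimizing points, and it is non--negative. So
\[
0<b(t_1)\le b(t)\le M(t)\le(2\pi t)^{-1/2}.
\]
It follows that $t^*<\infty$ and that all $2k$ curves stay bounded. The cluster set of each curve for $t\uparrow t^*$ is connected and consists of critical points of $u(t^*,\cdot)$ or $v(t^*,\cdot)$, so it is a single point.

By lemma~\ref{lem:local} each curve is one of the branches at its limit point, with $t=t^*-s^2$. The index $m$ is the order in $s$ of $M(t^*-s^2)-M(t^*-)$, so it is the same for all $2k$ curves. Let $\zeta_i$ and $\eta_i$ be the zeros of $\He_{m-1}$ belonging to $x_i$ and $y_i$. They are not all zero, since otherwise all curves would extend beyond $t^*$. In particular $m\ge3$.

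\emph{Step 4: matching two curves.}
Let $x_i^*$ be the limit of $x_i$, and $F$ the function (\ref{eq:F}) at $(t^*,x_i^*)$. With $\sigma=s\tau$ and $\xi_i=x_i^*+sZ$ equation (\ref{eq:xi}) reads
\[
F(s,Z)=F(s,z_{\zeta_i}(s))+\tfrac12F_{zz}(s,z_{\zeta_i}(s))\,\tau^2 .
\]
Here $F_{zz}(0,\zeta_i)=-mc_m\He_m(\zeta_i)\neq0$. For $s\to0$ the Taylor coefficients of $Z$ in $\tau$ therefore converge to those of the solution $Z=\zeta_i+\tau+\ldots$ of $\He_m(Z)/\He_m(\zeta_i)=1-m\tau^2/2$. The same holds for $v$. Dividing (\ref{eq:sum}) by $s$ and passing to the limit in each coefficient, we obtain the hypothesis of lemma~\ref{lem:hermite} with $\lambda=1-m\tau^2/2$. Thus
\[
\zeta:=\max|\zeta_i|=\max|\eta_i|>0 .
\]
After translating and, if necessary, reflecting $\mu$ and $\nu$, both $u$ and $v$ have at $(t^*,0)$ a branch with the same $m$, the same $\zeta$ and the same height $M(t)$.

\emph{Step 5: the height determines the solution.}
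Let $c_j,F$ and $\tilde c_j,\tilde F$ belong to $u$ and $v$ at $(t^*,0)$. The leading terms of $M$ give $c_0=\tilde c_0$ and $c_m=\tilde c_m$. Suppose that $j>m$ is the first index with $c_j\ne\tilde c_j$. Then
\[
F-\tilde F=(c_j-\tilde c_j)s^{j-m}\He_j(z)+O(s^{j-m+1}).
\]
The non--degenerate critical points of $F(s,\cdot)$ and $\tilde F(s,\cdot)$ near $\zeta$ differ by $O(s^{j-m})$. This displacement changes a critical value only by $O(s^{2(j-m)})$. So the two critical values differ by
\[
(c_j-\tilde c_j)\He_j(\zeta)s^{j-m}+O(s^{j-m+1}).
\]
Both are equal to $s^{-m}(M-c_0)$, which contradicts (\ref{eq:schur}). Hence $u(t^*,\cdot)=v(t^*,\cdot)$ and $\mu=\nu$. \hfill$\Box$

\paragraph{\it Proof of theorem~\ref{th:fin}.}
By Ingham (1934), if $\theta(x)$ decreases to $0$ and $\int_1^\infty\theta(x)x^{-1}dx<\infty$, there is a non--zero function supported in $[-\frac12,\frac12]$ whose Fourier transform is $O(\exp(-|x|\theta(|x|)))$. Take $\theta(x)=\log^{-2}(e+x)$. The normalized squared modulus of this transform is a density $f$ with the stated moment, and its cf.\ $\varphi$ vanishes outside $[-1,1]$.

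For $L>N\ge2$ the density $f(x)(1+\cos(Lx+\vartheta))$ has the cf.
\[
\varphi_\vartheta(\xi)=\varphi(\xi)+\tfrac12e^{i\vartheta}\varphi(\xi+L)+\tfrac12e^{-i\vartheta}\varphi(\xi-L).
\]
The law of the residuals is determined by $\prod_{j=1}^n\varphi_\vartheta(\xi_j)$ on $\sum\xi_j=0$. A non--zero term of this product requires $|\xi_j+\epsilon_jL|\le1$ with $\epsilon_j\in\{0,\pm1\}$. Then $L|\sum\epsilon_j|\le n<L$, so $\sum\epsilon_j=0$ and the term is free of $\vartheta$. The densities for $0\le\vartheta<2\pi$ are distinct and have the same mean. Hence each is congruent to at most one other. \hfill$\Box$

\paragraph{\it Notation for theorem~\ref{th:gamma}.}
Put $k=n-1$, $g=g_\alpha$, and assume $\beta:=k\alpha\le1/16$. Constants $C,c>0$ depend only on $n$. Let $\hat x=\min(|x|,1)$ and $w(r)=(1+r)^\alpha e^{-r}$. For signed measures on $\Omega=[-2,-1]\cup(0,\infty)$ define
\[
[\mu]=|\mu|(\Omega)+\sup_{r>0}\frac{|\mu|((r,\infty))}{w(r)},\qquad
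N(\mu)=\int\hat x^{-1/4}\,|\mu|(dx),\qquad \|\mu\|=[\mu]+N(\mu).
\]
Then $[g_\alpha],[g_{\alpha+1}]\le C$.

Let $\cD\mu=-(x\mu)'$. We use Khinchine's representation of a density $h$ as a signed mixture of the uniform distributions between $0$ and $t$. Its mixing measure is $\sigma=h+\cD h=-th'$, and we put $\|h\|_*=\|\sigma\|$. Then $\|h\|+\|\cD h\|\le C\|h\|_*$. The densities on $(0,\infty)$ with $\|h\|_*<\infty$ form a Banach space $\cB$. From $h(x)=\int_x^\infty t^{-1}\sigma(dt)$ it follows that $|h(x)|\le\|h\|_*x^{-3/4}$ for $x\le1$ and $|h(x)|\le\|h\|_*w(x)/x$ for $x\ge1$. Thus
\begin{equation}
\label{eq:pos}
|h|\le C\alpha^{-1}\|h\|_*\,g,\qquad h\in\cB .
\end{equation}

Let $T(\mu_1,\ldots,\mu_n)$ be the image of $\mu_1\otimes\ldots\otimes\mu_n$ under $R$. It is symmetric and multilinear, and it has no atom at $0$ if one factor has a density. Since $R$ is homogeneous of degree one,
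\begin{equation}
\label{eq:euler}
\cD T(\mu_1,\ldots,\mu_n)=\sum_{j}T(\mu_1,\ldots,\cD\mu_j,\ldots,\mu_n).
\end{equation}
On $[-2,\infty)^n$ formula (\ref{eq:R}) gives $R(x)\le|x^+|+2n$, where $|x^+|$ is the Euclidean norm of the positive part. Moreover
\begin{equation}
\label{eq:tail}
(|\mu_1|\otimes\ldots\otimes|\mu_n|)\{|x^+|+2n>r\}\le Cw(r)\prod_j[\mu_j].
\end{equation}
Indeed, if $x_1^+$ is the largest component, then $|x^+|\le x_1^++\frac12\sum_{j>1}x_j^+$. Now use $|\mu_1|\{x^+>r-a\}\le[\mu_1]w(r)e^a$ for $a\ge0$, and $\int e^{x^+/2}|\mu_j|(dx)\le C[\mu_j]$.

For a measure $\mu$ on $(0,\infty)$ let $I_\beta\mu$ be the image of $\mu\otimes g_\beta$ under $(x,y)\mapsto x-y/k$, restricted to $(0,\infty)$. This operator moves mass only to the left. It is injective, also on tempered distributions, because $(1-k^{-1}\frac{d}{dr})I_{1-\beta}I_\beta$ is the identity. Write $W=I_\beta^{-1}$. If $p$ is a density on $(0,\infty)$ with $\int_\bR|p(r)-p(r+z)|dr=O(\sqrt z)$, Fourier transformation shows that $Wp$ exists and
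\begin{equation}
\label{eq:W}
Wp(r)=p(r)+\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty\bigl(p(r)-p(r+y/k)\bigr)e^{-y}y^{-1-\beta}dy,\quad r>0 .
\end{equation}
From $yg_\beta(y)=\beta g_{\beta+1}(y)$ we get $\cD I_\beta=I_\beta(\cD+\beta(I_1-1))$. So, whenever $Wp$ and $W\cD p$ exist as finite measures,
\begin{equation}
\label{eq:comm}
\cD Wp=W\cD p+\beta(1-I_1)Wp,\qquad\mbox{where }\ \|I_1\mu\|\le C\|\mu\| .
\end{equation}

\begin{lemma}
\label{lem:line}
Let $v,d\in\bR^2$ with $1/k\le|d|\le1$ and $|v|\le4k(1+|v\cdot d|)$. Let $p$ be the density of $f(y)=|v+yd|$ for $y$ uniform on $(0,t)$, and $s=t+|v|$. Then $Wp$ vanishes to the right of the support of $p$, and
\[
\int_0^\infty|Wp|\,dr\le C\,\hat t^{\,-2\beta},\qquad N(Wp)\le C\,\hat t^{\,-2\beta}\,\hat s^{\,\beta-1/4}.
\]
\end{lemma}

\paragraph{\it Proof.}
Put $\ell=\hat t^{\,2}/\hat s\le\hat t$, and let $q(z)$ be the largest $p$--probability of an interval of length $z$. First we show
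\begin{equation}
\label{eq:conc}
q(z)\le C\sqrt{z/\ell}.
\end{equation}
If $f$ lies in an interval of length $z$, the quadratic polynomial $f^2$ lies in one of length $2sz$. Hence $q(z)\le C\sqrt{sz}/t$, which gives (\ref{eq:conc}) for $|v|\le8k(1+t)$. Otherwise $|v\cdot d|\ge t+|v|/(8k)$ and $f\le2|v|$. Then $|f'|\ge c$ and $q(z)\le\min(1,Cz/t)$, which again gives (\ref{eq:conc}).

The density $p$ is a sum of at most two non--negative functions, each non--increasing on an interval and zero elsewhere. Therefore
\[
\int_\bR|p(r)-p(r+z)|\,dr\le4q(z),\qquad \int_0^a|p(r)-p(r+z)|\,dr\le2q(a).
\]
Splitting the next integral at $r=\min(z,\ell)$ we obtain
\[
\int_0^\infty\hat r^{-1/4}|p(r)-p(r+z)|\,dr\le C\ell^{-1/4}\min\bigl(1,(z/\ell)^{1/4}\bigr),
\]
and likewise $N(p)\le C\ell^{-1/4}$. Since $\beta\int_0^\infty\min(1,(y/\ell)^{1/4})y^{-1-\beta}dy\le C\ell^{-\beta}$, formula (\ref{eq:W}) yields
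\[
\int|Wp|\le C\ell^{-\beta},\qquad N(Wp)\le C\ell^{-\beta-1/4},
\]
and also the statement on the support.

It remains to prove $N(Wp)\le C\ell^{-\beta}\hat s^{-1/4}$. For $|v|\le2t$ this follows from $\ell\ge\hat s/9$. For $|v|>2t$ the density $p$ vanishes below $|v|/2$, so $|Wp(r)|\le C|v|^{-1-\beta}$ for $r<|v|/4$. This range contributes at most $C|v|^{-\beta}\hat s^{-1/4}$, and $|v|\ge\ell$. On $r\ge|v|/4$ the weight $\hat r^{-1/4}$ is at most $C\hat s^{-1/4}$. \hfill$\Box$

\begin{lemma}
\label{lem:multi}
For a density $h$ and signed measures $\mu_j$ on $\Omega$,
\begin{eqnarray}
\label{eq:m1}
\|WT(h,\mu_2,\ldots,\mu_n)\|&\le& C\|h\|_*\|\mu_2\|\prod_{j\ge3}[\mu_j],\\
\label{eq:m2}
\|WT(h,g,\ldots,g)\|&\le& C\|h\|_*,\\
\label{eq:m3}
\|WT(h,\cD g,g,\ldots,g)\|&\le& C\alpha\|h\|_* .
\end{eqnarray}
\end{lemma}

\paragraph{\it Proof.}
Fix $x_2,\ldots,x_n\in\Omega$ with mean $m$. Then $R=|v+x_1(1,0)|$, where $v$ has the first component $-m$ and
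\[
c\sum_{j\ge2}|x_j|\le|v|=R(0,x_2,\ldots,x_n)\le\sum_{j\ge2}|x_j|\le k|m|+4k .
\]
So lemma~\ref{lem:line} applies, with $d=(\pm1,0)$, to each uniform component of $h$. We integrate its bounds against $|\sigma|(dt)\prod|\mu_j|(dx_j)$, where $\sigma$ is the mixing measure of $h$.

Since $[\hat t^{-2\beta}\sigma]\le C\|\sigma\|$, the first bound and (\ref{eq:tail}) give
\[
[WT(h,\mu_2,\ldots,\mu_n)]\le C\|h\|_*\prod_{j\ge2}[\mu_j].
\]
The second bound is at most $C\hat t^{-1/4}\hat x_2^{-1/4}$. This proves (\ref{eq:m1}).

Next let $\mu_2$ be $g_\alpha$ or $g_{\alpha+1}$, and $\mu_j=g$ for $j\ge3$. Then $Y=\sum_{j\ge2}x_j$ satisfies $\Pr\{Y\le y\}\le Cy^\beta$ for $y\le1$. Hence
\[
\hat t^{-2\beta}\,\cE\hat s^{\,\beta-1/4}\le C\hat t^{-2\beta}\Bigl(1+\int_{\hat t}^1y^{2\beta-5/4}dy\Bigr)\le C\hat t^{-1/4}.
\]
This proves (\ref{eq:m2}), and also (\ref{eq:m3}) because $\cD g=\alpha(g_{\alpha+1}-g_\alpha)$. \hfill$\Box$

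\begin{lemma}
\label{lem:lin}
For every signed measure $\mu$ on $(0,\infty)$ with $\|\mu\|<\infty$ the measure $L\mu=WT(\mu,g,\ldots,g)$ exists, and $\|L\mu-\mu\|\le C\alpha\|\mu\|$.
\end{lemma}

\paragraph{\it Proof.}
Fix $x>0$ and put $f_\tau(y)=((x-y/k)^2+\tau y^2)^{1/2}$ for $0\le\tau\le1-k^{-2}$. These functions satisfy the conditions of lemma~\ref{lem:line} with $v=(x,0)$. By (\ref{eq:laha}), $T(\delta_x,g,\ldots,g)$ is the average over $\rho$ of the image of $g_\beta$ under $f_{\rho^2}$. The measure $I_\beta\delta_x$ is the image under $f_0$ of $g_\beta$ restricted to $y<kx$. We have to apply $W$ to the difference and integrate against $\mu(dx)$.

Choose a smooth function $\chi$, equal to $1$ on $[0,1/(4k)]$ and to $0$ on $[1/(2k),\infty)$. Split $g_\beta$ into $\chi(y/x)g_\beta$ and $a=(1-\chi(y/x))g_\beta$. Recall that $g_\beta(y)\le C\beta y^{\beta-1}e^{-y}$.

\emph{The first part.}
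For $y\le x/(2k)$ we have $\partial_yf_\tau^2\le-x/k$, and for a test function $\psi$
\[
\partial_\tau\psi(f_\tau)=\frac{y^2}{\partial_yf_\tau^2}\,\partial_y\psi(f_\tau).
\]
By partial integration the difference of the two images is the integral over $0\le\tau\le\rho^2$ of the image under $f_\tau$ of
\[
a_\tau=-\partial_y\bigl(y^2\chi(y/x)g_\beta/\partial_yf_\tau^2\bigr).
\]
The mixing density $-ta_\tau'(t)$ vanishes for $t>x$ and is bounded in modulus by $C\beta x^{-1}t^\beta(1+t)^2e^{-t}$. By lemma~\ref{lem:line} the contribution to $L\delta_x-\delta_x$ is supported in $(0,x]$, and its $N$--norm is at most
\[
C\beta\,\hat x^{\beta-1/4}\,x^{-1}\int_0^xt^\beta\,\hat t^{-2\beta}(1+t)^2e^{-t}dt\le C\beta\hat x^{-1/4}.
\]

\emph{The second part.}
Here the two images are estimated separately. The mixing density $-ta'(t)$ vanishes for $t<x/(4k)$ and is bounded in modulus by $C(1+t)g_\beta(t)$. By lemma~\ref{lem:line} the component with index $t$ has, after applying $W$, an $N$--norm of at most $C\hat t^{-\beta-1/4}$. The restriction to $y<kx$ does not affect this bound: for $t>kx$ it replaces the component by $kx/t$ times the one with index $kx$, and $t\,\hat t^{-\beta-1/4}$ is increasing.

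The components with $t\le1$ are supported in $(0,x+1]$. They occur only for $x<4k$, and their total $N$--norm is at most
\[
C\beta\int_{x/(4k)}^1t^{-5/4}dt\le C\beta\hat x^{-1/4}.
\]
Since $\int_{x>r-1}\hat x^{-1/4}|\mu|(dx)\le C\|\mu\|w(r)$, these components and the first part together contribute at most $C\beta\|\mu\|$ to $\|L\mu-\mu\|$.

The components with $t>1$ have $N$--norms at most $C$ and weights at most $Ctg_\beta(t)$, of total mass at most $C\beta$. They are supported to the left of $|(x,tD)|$, where $D=(X_2,\ldots,X_n)/Y$. Under the weight $tg_\beta(t)dt$ the vector $tD$ has the density $(x_2+\ldots+x_n)\prod g(x_j)$. This is $\alpha$ times a sum of $k$ products of the densities $g_\alpha$ and $g_{\alpha+1}$. By (\ref{eq:tail}) these components also contribute at most $C\alpha\|\mu\|$. \hfill$\Box$

\paragraph{\it Proof of theorem~\ref{th:gamma}.}
For $h\in\cB$ formulas (\ref{eq:euler}) and (\ref{eq:comm}) give
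\[
\cD Lh=L\cD h+k\,WT(h,\cD g,g,\ldots,g)+\beta(1-I_1)Lh .
\]
By lemma~\ref{lem:lin} and (\ref{eq:m3}) it follows that $\|Lh-h\|_*\le C\alpha\|h\|_*$. Choose $\alpha_n\le1/(16k)$ so small that $C\alpha_n<1$. Then $L$ is invertible on $\cB$.

With $f=g+\epsilon f_0+h$ consider
\[
\Psi(\epsilon,h)=W\bigl(T(f,\ldots,f)-T(g,\ldots,g)\bigr),
\]
expanded by multilinearity. The linear terms are $nLh$ and $n\epsilon WT(f_0,g,\ldots,g)$. The latter lies in $\cB$ by (\ref{eq:euler}), (\ref{eq:comm}), (\ref{eq:m2}) and (\ref{eq:m3}), since $\|f_0\|_*$ and $\|\cD f_0\|_*$ are finite.

Every other term has at least two factors equal to $h$ or $\epsilon f_0$. In each summand of (\ref{eq:euler}) one of these two is not differentiated, and the other has a finite norm $\|\cdot\|$. Hence (\ref{eq:m1}) and (\ref{eq:comm}) show that the term is a bounded multilinear expression with values in $\cB$.

Thus $\Psi:\bR\times\cB\to\cB$ is a continuous polynomial map with $\Psi(0,0)=0$ and the invertible partial derivative $nL$ at the origin. The implicit function theorem provides $h_\epsilon$ with $\Psi(\epsilon,h_\epsilon)=0$ and $\|h_\epsilon\|_*=O(\epsilon)$. By (\ref{eq:pos}) we have $|h_\epsilon|\le g/2$ for small $\epsilon>0$, so the function $f_\epsilon$ in (\ref{eq:f}) is non--negative. Applying $I_\beta$ gives
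\[
T(f_\epsilon,\ldots,f_\epsilon)=T(g,\ldots,g).
\]
The total masses show that $(\int f_\epsilon)^n=1$. So $f_\epsilon$ is a probability density and $V_n(f_\epsilon)=V_n(g_\alpha)$.

Finally, the support of $f_\epsilon$ is $[-2,-1]\cup[0,\infty)$, and its bounded component has the mass $\epsilon$. This proves the assertions on congruence. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{An} Angenent, S. (1988). The zero set of a solution of a parabolic equation. \emph{J. Reine Angew. Math.} 390, 79--96.
\bibitem{Bo} Bondesson, L. (1977). The sample variance, properly normalized, is $\chi^2$--distributed for the normal law only. \emph{Sankhy\=a A} 39, 303--304.
\bibitem{EL} Ejsmont, W. and Lehner, F. (2017). Sample variance in free probability. \emph{J. Funct. Anal.} 273, 2488--2520.
\bibitem{GK} Golikova, N.N. and Kruglov, V.M. (2015). A characterisation of the Gaussian distribution through the sample variance. \emph{Sankhy\=a A} 77, 330--336.
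\bibitem{In} Ingham, A.E. (1934). A note on Fourier transforms. \emph{J. London Math. Soc.} 9, 29--32.
\bibitem{JK} Jaming, P. and Kolountzakis, M.N. (2003). Reconstruction of functions from their triple correlations. \emph{New York J. Math.} 9, 149--164.
\bibitem{KLR} Kagan, A.M., Linnik, Yu.V. and Rao, C.R. (1973). \emph{Characterization Problems in Mathematical Statistics.} Wiley, New York.
\bibitem{Lu} Lukacs, E. (1955). A characterization of the gamma distribution. \emph{Ann. Math. Statist.} 26, 319--324.
\bibitem{OCY} Osan, R., Chu, K.T. and Yu, R. (2026). Closed forms and open obstructions: the sample variance of three observations. arXiv:2609.25333.
\bibitem{R1} Royen, T. (2007a). Exact distribution of the sample variance from a gamma parent distribution. arXiv:0704.1415.
\bibitem{R2} Royen, T. (2007b). On the Laplace transform of some quadratic forms and the exact distribution of the sample variance from a gamma or uniform parent distribution. arXiv:0710.5749.
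\bibitem{R3} Royen, T. (2008). The exact distribution of the sample variance from bounded continuous random variables. arXiv:0810.1572.
\bibitem{Ru1} Ruben, H. (1974). A new characterization of the normal distribution through the sample variance. \emph{Sankhy\=a A} 36, 379--388.
\bibitem{Ru2} Ruben, H. (1975). A further characterization of normality through the sample variance. \emph{Sankhy\=a A} 37, 72--81.
\bibitem{S1} Schur, I. (1929). Einige S\"atze \"uber Primzahlen mit Anwendungen auf Irreduzibilit\"atsfragen, II. \emph{Sitzungsber. Preuss. Akad. Wiss., Phys.--Math. Kl.}, 370--391.
\bibitem{S2} Schur, I. (1931). Affektlose Gleichungen in der Theorie der Laguerreschen und Hermiteschen Polynome. \emph{J. Reine Angew. Math.} 165, 52--58.
\end{thebibliography}

\end{document}
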